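# How Many Filters do Spectral Graph Neural Networks Need

Claude

*Autonomous unpublished manuscript*

## Abstract

A linear spectral graph neural network (GNN) with one filter can produce every one-dimensional prediction under mild conditions, but not every multidimensional one. The standard remedy gives each of the $k$ output channels its own filter. This paper determines how many filters are needed. The answer is exactly $k$ for regression, exactly $\lceil k/2\rceil$ for multi-label classification, and one for multi-class classification. In the multi-label case, a filter with $n$ coefficients fits $2n$ labels. At this load a linear classifier misses at least half of all labelings, but the GNN misses none, because the Laplacian is symmetric. Our lower bounds hold for every graph and all features of dimension up to a small multiple of $n$. Our upper bounds hold for almost all features whose dimension reaches a graph parameter, which we show is small for several broad classes of graphs. Some such condition is necessary: we construct graphs without multiple eigenvalues on which multi-label classification needs all $k$ filters.

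## 1. Introduction

Spectral GNNs make predictions by applying polynomials of the normalized Laplacian $\hat L$ to node features. Wang and Zhang (2022) showed that nonlinearity is not needed for universality. The linear GNN $g(\hat L)XW$ produces every one-dimensional prediction, provided that the eigenvalues are distinct and the features contain every frequency. They also proved that one filter generally fails for $k>1$ output channels. Their model, JacobiConv, therefore learns $k$ filters.

This leaves open everything between $1$ and $k$. Moreover, the impossibility result concerns real-valued outputs, while a classifier only needs the right signs or the right maximizer. In the ablation study of Wang and Zhang, separate filters improve on a shared filter by only 1.3% on average. So how many filters does a linear GNN need for universality?

We show that the answer depends on the task. Regression needs all $k$ filters, and multi-class classification needs one. Our main result is that multi-label classification needs exactly $\lceil k/2\rceil$.

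Two labels per coefficient is the capacity of a perceptron (Cover, 1965), but only on average. A linear classifier with $n$ weights realizes at most half of the labelings of $2n$ points, and it realizes all labelings of at most $n$ points. For a linear GNN on an undirected graph, rotating two features by a right angle replaces the space of predictions with its orthogonal complement. In the nondegenerate case, this complement realizes exactly the missing half.

We then study how the graph enters. We introduce a *defect* that measures degeneracy, and show that two filters can repair each other's errors at a cost of two features per unit of defect. The defect is zero on paths and $O(\sqrt n)$ on almost all graphs. It also vanishes on every set of algebraically conjugate simple eigenvalues. For the matching lower bound, we extend Cover's counting theorem to bilinear models without losing the constant two.

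## 2. Preliminaries

Let $[n]=\{1,\dots,n\}$. For a matrix $M$, we write $M_i$ for row $i$, $M_E$ for the rows indexed by $E$, and $M_{\mathbb I\mathbb J}$ for a submatrix. For a subspace $F\subseteq\mathbb R^n$, let $F^k$ be the space of $n\times k$ matrices with columns in $F$. Matrices carry the entrywise inner product.

Let $\mathcal G$ be an undirected graph with $n$ nodes, none of them isolated. It is unweighted unless stated otherwise. Its adjacency and degree matrices are $A$ and $D$, and its node features are $X\in\mathbb R^{n\times d}$. "Almost every" refers to Lebesgue measure, so it covers Gaussian features with probability one.

### 2.1 Graph Signal Filters and Linear GNNs

Write $\hat L=I-D^{-1/2}AD^{-1/2}=U\Lambda U^T$, with orthonormal eigenvectors $u_j$ and eigenvalues $\lambda_j$. The Fourier transform of $X$ is $\tilde X=U^TX$. We call $j\in[n]$ a *frequency*, and call it *simple* if $\lambda_j$ has multiplicity one. For a set $S$ of frequencies, let $V_S=\operatorname{span}\{u_j:j\in S\}$.

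**Definition 2.1.** A **linear GNN with $r$ filters** computes

$$Z=\sum_{l=1}^r g_l(\hat L)XW_l,$$

where the real polynomials $g_l$ and the matrices $W_l\in\mathbb R^{d\times k}$ are learnable.

Appendix A places existing models in this form. As in Wang and Zhang (2022), the graph and features are fixed and the degree is unrestricted. By interpolation, degree $n-1$ always suffices. A bias counts as one more column of $X$.

### 2.2 Prediction Tasks

**Definition 2.2.** We say that $r$ filters are **universal** for

- **regression** if they produce every $Z\in\mathbb R^{n\times k}$;
- **multi-label classification** if every $Y\in\{\pm1\}^{n\times k}$ is *realized*, meaning that some prediction has $Y_{ic}Z_{ic}>0$ for all $i,c$;
- **multi-class classification** if, for every $y\in[k]^n$, some prediction has $Z_{iy_i}>Z_{ic}$ for all $i$ and all $c\ne y_i$.

### 2.3 Defect of a Graph

Let $S$ be a set of simple frequencies. For node sets $\mathbb I,\mathbb J$, put

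$$\kappa_S(\mathbb I,\mathbb J)=\min_h\ \dim\{z\in V_S:\ z\text{ vanishes outside }\mathbb I,\ h(\hat L)z\text{ vanishes on }\mathbb J\},$$

where $h$ ranges over polynomials. Each dimension is the nullity of a matrix depending linearly on $(h(\lambda_j))_{j\in S}$. Hence almost every such vector attains all the minima at once. We then call $h$ *generic for $S$*.

**Definition 2.3.** The **defect** of $S$ and the **feature threshold** of $\mathcal G$ are

$$\tau(S)=\max_{\mathbb I,\mathbb J}\ \min\{\kappa_S(\mathbb I,\mathbb J),\kappa_S(\mathbb J,\mathbb I)\},\qquad d_0(\mathcal G)=\min_S\ \big(n-|S|+2\tau(S)+2\big).$$

Removing frequencies from $S$ cannot increase the defect. Also, for every polynomial $h$,

$$\tau(S)\le\text{the largest nullity of a square submatrix of }h(\hat L).\tag{1}$$

To see this, assume $|\mathbb I|\le|\mathbb J|$ and keep only $|\mathbb I|$ of the equations indexed by $\mathbb J$.

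## 3. Related Work

### 3.1 Spectral GNNs with Multiple Filters

GPRGNN (Chien et al., 2021) and BernNet (He et al., 2021) share one filter among all channels. ChebyNet (Defferrard et al., 2016) learns one for each pair of input and output channels. Huang and Zhang (2024) describe such designs as decompositions of a coefficient tensor. In their terms, $r$ bounds the rank of this tensor along the degree mode. Chen et al. (2022) argue for filter banks when different classes occupy different frequencies. These works do not determine the least number of filters needed for universality.

### 3.2 Expressive Power of Linear GNNs

The closest work is Wang and Zhang (2022). Under their conditions, and when $d<n$, their Theorem 4.1 and Proposition 4.2 place the number of filters for regression between $2$ and $k$. Their Theorem D.2 uses extra random features to handle multiple eigenvalues, an idea that we also use. Lu et al. (2024) study the loss of expressive power caused by multiple eigenvalues. Roth and Liebig (2025) prove universality for multi-channel convolutions with one weight matrix per frequency. We know of no earlier exact count for any of the three tasks.

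### 3.3 Capacity of Classifiers

Cover (1965) counted the sign patterns of a linear model. Grivas et al. (2024) apply this count to low-rank multi-label output layers. Warren (1968) bounded the sign patterns of polynomial models, which determines capacity only up to a constant factor. Our lower bound follows the usual strategy of counting critical points, with a multihomogeneous count that preserves the constant.

Our upper bound uses the theorem of the alternative of Tucker (1956). The self-duality of the graph $\{(z,Tz)\}$ of a symmetric matrix is classical; see Morris and Todd (1988) for its sign-pattern form. We observe that a linear GNN can reach the dual space by changing $W$, and we turn this into exact universality.

## 4. Number of Filters in Linear GNNs

We first state the main theorem and then discuss its parts. Proofs are collected in Appendix B.

**Theorem 4.1.** *Let $k\ge3$ and*

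$$d_0(\mathcal G)\le d\le\frac{n}{100k^3\ln(2k)}.$$

*For almost every $X\in\mathbb R^{n\times d}$, the least number of filters that is universal is*

| Regression | Multi-label | Multi-class |
|:-:|:-:|:-:|
| $k$ | $\lceil k/2\rceil$ | $1$ |

*The same holds for $k=2$ if, in addition, $d\ge n-|S|+2$ for some $S$ with $\tau(S)=0$.*

The lower bounds hold for every $X$. The upper bounds hold for any features once $d_0(\mathcal G)$ Gaussian columns are appended.

Some upper limit on $d$ is necessary. If no eigenvalue is multiple, split the frequencies into $\lceil n/d\rceil$ bands of size at most $d$. For almost every $X$, the rows of $\tilde X$ in each band are independent, so the indicator filters of the bands produce every prediction. Section 5 discusses the lower limit on $d$.

### 4.1 Regression

For real-valued outputs, a dimension count shows that the design of JacobiConv is optimal.

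**Proposition 4.2.** *If $k(k-1)d<n$, the predictions of $k-1$ filters form a set of measure zero. If $d\ge d_0(\mathcal G)$, then $k$ filters are universal for regression for almost every $X$.*

### 4.2 Multi-Class Classification

This obstruction disappears when only the largest output matters.

**Proposition 4.3.** *Let $M$ be the number of frequencies that are not simple. If $d\ge M+2$, then for almost every $X$, one filter is universal for multi-class classification with any number of classes.*

The filter places the nodes on a line, and the classes occupy intervals of that line. The positive eigenvector $D^{1/2}\mathbf 1$ supplies the thresholds between the intervals.

### 4.3 Two Labels per Filter

Suppose that no eigenvalue is multiple, and take two features $x,x'$ with $x$ containing every frequency. Then $x'=Tx$ for some $T=h(\hat L)$. Since filters commute, the two models

$$g(\hat L)[x,\ x']\qquad\text{and}\qquad g(\hat L)[-x',\ x]\tag{2}$$

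have prediction spaces $\{[z,Tz]\}$ and $\{[-Tz,z]\}$. These are orthogonal complements, because $T$ is symmetric.

If a subspace misses an open orthant, its complement contains a nonzero point of the closed orthant. So whenever the first model fails on a labeling, the second has a nonzero prediction with no entry of the opposite sign. That prediction may still have zero entries. The defect bounds how many of them cannot be corrected.

**Theorem 4.4.** *Let $S$ be a set of simple frequencies. The following hold for almost every $X\in\mathbb R^{n\times d}$.*

1. *If $d\ge n-|S|+2$, then for every $Y\in\{\pm1\}^{n\times2}$, one filter gets all but at most $\tau(S)$ of the $2n$ labels right.*
2. *If $d\ge n-|S|+2\tau(S)+2$ and $k\ge3$, then $\lceil k/2\rceil$ filters realize every $Y\in\{\pm1\}^{n\times k}$.*

Part 2 removes all errors without adding a filter. A large response of the second filter on a few frequencies repairs the first pair of channels. The first filter then has room to become invertible, and it repairs all the other pairs.

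Without defect, the picture is particularly simple.

**Corollary 4.5.** *Suppose that no eigenvalue is multiple and $\tau([n])=0$. For almost every $(x,x')$, every $Y\in\{\pm1\}^{n\times2}$ is realized by exactly one of the two models in (2).*

Thus $n$ real coefficients and one bit fit any $2n$ labels. They can be found by solving two linear programs.

### 4.4 No More Than Two Labels per Filter

One bit of freedom in $W$ doubles the number of labels that can always be fitted. Learning all of $W$ might be expected to help further, but it does not.

**Theorem 4.6.** *Take any graph, any $X\in\mathbb R^{n\times d}$, and $0<\varepsilon\le1/2$. Suppose that*

$$r(K+1)\le\Big(\frac12-\varepsilon\Big)nk,\qquad rd\le\frac{\varepsilon^2n}{50\ln(1/\varepsilon)}.$$

*Then $r$ filters of degree at most $K$ realize at most a fraction $e^{-\varepsilon^2nk/4}$ of the labelings in $\{\pm1\}^{n\times k}$.*

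Unrestricted degree corresponds to $K=n-1$. For fixed even $k$ and $d=o(n)$, the theorem also shows that $k/2$ filters need degree $(1-o(1))n$. The high degree in Theorem 4.4 is therefore unavoidable.

## 5. Role of Graph Topology

### 5.1 Graphs with Small Defect

**Proposition 5.1.**

1. *Let $S$ consist of the conjugates over $\mathbb Q$ of a simple eigenvalue of algebraic degree $m$. Then $\tau(S)=0$, so $d_0\le n-m+2$. In particular, $d_0\le3$ if $\det(xI-\hat L)/x$ is irreducible over $\mathbb Q$.*
2. *A path has no multiple eigenvalue and has $\tau([n])=0$, so $d_0=2$. The same holds for every graph with a Hamiltonian path, for almost every choice of positive edge weights.*
3. *For $n\ge4$, at most a fraction $2^{-n}$ of the graphs on $n$ labeled nodes have a set $S$ with $\tau(S)\ge3\sqrt n$.*

By part 3, a typical graph has $d_0\le M+6\sqrt n+2$, with $M$ as in Proposition 4.3. Wang and Zhang's universality theorem assumes $M=0$. We do not prove here that $M$ is small for the normalized Laplacian of a random graph. For the adjacency matrix this is known, and we obtain an unconditional statement.

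**Corollary 5.2.** *Fix $k\ge3$ and let the filters be polynomials in $A$. For a fraction $1-o(1)$ of the graphs on $n$ labeled nodes, the counts in Theorem 4.1 hold for almost every $X$ whenever $6\sqrt n+2\le d\le n/(100k^3\ln(2k))$.*

### 5.2 Distinct Eigenvalues Are Not Enough

The conditions that give one-dimensional universality do not by themselves give two labels per filter. For $m\ge2$, let $\mathcal H_m$ consist of a clique on $a_1,a_1',\dots,a_m,a_m'$ and further nodes $b_2,\dots,b_m$. Join $b_j$ to $a_i$ and $a_i'$ whenever $j\le i$.

**Proposition 5.3.** *The normalized Laplacian of $\mathcal H_m$ has no multiple eigenvalue. For each $k\ge2$ there is $c_k>0$ such that, for every $X$ with $d\le c_km$, multi-label universality on $\mathcal H_m$ needs $k$ filters.*

The obstruction comes from the many eigenvectors supported on only two nodes.

## 6. Conclusion

We have determined the number of filters that a linear GNN needs for three tasks: $k$ for regression, $\lceil k/2\rceil$ for multi-label classification, and one for multi-class classification. The results concern expressive power and give no bound on margins or generalization. One boundary case remains open. For $k=2$ and small positive defect, we bound the number of wrong labels by the defect, but we do not know whether a few more features remove them.

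## A. Existing Models

Nonlinearities are omitted.

| Model | Filters $r$ | Restriction |
|---|:-:|---|
| GPRGNN, BernNet | $1$ | BernNet uses nonnegative coefficients |
| JacobiConv | $k$ | $W_l$ is supported on column $l$ |
| ChebyNet of degree $K$ | $K+1$ | the $g_l$ are Chebyshev polynomials |

## B. Proofs

We use three published results.

**Tucker's theorem** (Tucker, 1956). For every subspace $\mathcal N\subseteq\mathbb R^N$, there are nonnegative vectors in $\mathcal N$ and in $\mathcal N^\perp$ whose supports partition $[N]$. By changing signs of coordinates, the same holds in every orthant.

**Multihomogeneous Bézout bound** (Morgan and Sommese, 1987). Consider $a+p$ polynomial equations in two groups of $a$ and $p$ variables. Let equation $i$ have degree at most $\alpha_i$ in the first group and at most $\beta_i$ in the second. The number of isolated complex solutions is at most the coefficient of $\xi^a\eta^p$ in $\prod_i(\alpha_i\xi+\beta_i\eta)$.

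**Warren's theorem** (Warren, 1968). For $N\ge p$, any $N$ real polynomials of degree at most $\Delta$ in $p$ variables take at most $(4e\Delta N/p)^p$ sign patterns in $\{\pm1\}^N$.

### B.1 Two Lemmas on One Filter

In B.1–B.4, $S$ is a set of simple frequencies and $E=[n]\setminus S$. For a polynomial $h$, put $T=h(\hat L)$ and

$$\mathcal L=\{[z,Tz]:z\in V_S\},\qquad\mathcal L'=\{[-Tz,z]:z\in V_S\}.$$

**Lemma B.1.** *For almost every $X$:*

1. *If $d\ge|E|+1$, the rows of $\tilde X_E$ are independent, and some $w\in\ker\tilde X_E$ has $\tilde X_jw\ne0$ for all $j\in S$.*
2. *If $d\ge|E|+2$, there are also $w'\in\ker\tilde X_E$ and $h$ generic for $S$ such that, as $g$ varies, $g(\hat L)X[w,w']$ ranges over $\mathcal L$ and $g(\hat L)X[-w',w]$ ranges over $\mathcal L'$.*

*Proof.* The map $X\mapsto\tilde X$ preserves measure. Almost every $\tilde X_E$ has independent rows. Fix such a matrix and any nonzero $w$ in its kernel. In case 2, also fix any kernel vector $w'$ independent of $w$. For almost every $\tilde X_S$, no entry of $\tilde X_Sw$ is zero.

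In case 2, the linear map $\tilde X_S\mapsto(\tilde X_Sw,\tilde X_Sw')$ is onto. So for almost every $\tilde X_S$, the values $h(\lambda_j)=\tilde X_jw'/\tilde X_jw$ define a generic $h$. Finally,

$$g(\hat L)X[w,w']=\sum_{j\in S}g(\lambda_j)(\tilde X_jw)\,[u_j,\ h(\lambda_j)u_j],$$

and the values $g(\lambda_j)$ for $j\in S$ are arbitrary. The same computation applies to $[-w',w]$. ∎

The next lemma makes the frequencies in $E$ available to all channels at once.

**Lemma B.2.** *Suppose that the rows of $\tilde X_E$ are independent and $\tilde X_EW=0$. For every polynomial $g$ and every $C\in V_E^k$, the matrix $g(\hat L)XW+C$ is a limit of one-filter predictions.*

*Proof.* Choose $W'$ with $\tilde X_EW'=\tilde C_E$. Let $g_\epsilon$ agree with $g$ at the eigenvalues in $S$ and equal $1/\epsilon$ at those in $E$. This is possible because the frequencies in $S$ are simple. With $P_S$ the projection onto $V_S$,

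$$g_\epsilon(\hat L)X(W+\epsilon W')=g(\hat L)XW+C+\epsilon P_S\,g(\hat L)XW'.$$

Let $\epsilon\to0$. ∎

Both classification tasks are defined by strict inequalities. So it suffices to satisfy them with a limit of predictions.

### B.2 Proof of Propositions 4.2 and 4.3

With $k-1$ filters, $Z$ is a polynomial function of $(k-1)(n+dk)$ parameters. If $k(k-1)d<n$, this number is less than $nk$, so the image has measure zero.

For the upper bounds, let $S$ be the set of all simple frequencies. Then $|E|=M$ and $d_0\ge M+2$. Take $w$ from Lemma B.1(1). Given $z\in\mathbb R^n$, solve $\tilde X_Ev=\tilde z_E$. Adding a large multiple of $w$ to $v$ makes $\tilde X_jv\ne0$ for all $j\in S$. Set $g(\lambda_j)=1$ on $E$ and $g(\lambda_j)=\tilde z_j/\tilde X_jv$ on $S$. Then $g(\hat L)Xv=z$. Using one filter per channel proves Proposition 4.2.

For Proposition 4.3, note that the positive vector $u=D^{1/2}\mathbf 1$ lies in $\ker\hat L$. If the eigenvalue $0$ is simple, move its frequency from $S$ to $E$. In either case, $u\in V_E$ and $d\ge|E|+1$. Given $y\in[k]^n$, define

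$$Z_{ic}=u_i(2cy_i-c^2)=u_i\big(y_i^2-(c-y_i)^2\big).$$

Row $i$ has its unique maximum at $c=y_i$.

Write $Z=za^T-ub^T$, where $z_i=u_iy_i$, $a_c=2c$ and $b_c=c^2$. Then $Z=(P_Sz)a^T+C$ with $C\in V_E^k$. Lemma B.1(1) gives $w\in\ker\tilde X_E$ and $g$ with $g(\hat L)Xw=P_Sz$. Apply Lemma B.2 with $W=wa^T$. ∎

### B.3 An Alternative for Two Channels

**Lemma B.3.** *Let $h$ be generic for $S$ and let $Y\in\{\pm1\}^{n\times2}$. There are a space $\mathcal N\in\{\mathcal L+V_E^2,\ \mathcal L'+V_E^2\}$ and a subspace $O\subseteq V_S$ with $\dim O\le\tau(S)$ such that:*

1. *some element of $\mathcal N$ has the correct strict sign in all but at most $\tau(S)$ entries;*
2. *for every subspace $F\subseteq\mathbb R^n$ with $F^\perp\cap O=\{0\}$, some element of $\mathcal N+F^2$ has sign $Y$.*

*Proof.* Since $T$ is symmetric,

$$\langle[z,Tz],[-Tz',z']\rangle=-z^TTz'+z^TTz'=0.$$

Both $\mathcal L$ and $\mathcal L'$ have dimension $|S|$, so $V_S^2$ is their orthogonal sum. Hence

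$$(\mathcal L'+V_E^2)^\perp=\mathcal L,\qquad(\mathcal L+V_E^2)^\perp=\mathcal L'.$$

Say that $Z$ *conforms* if $Y_{ic}Z_{ic}\ge0$ for all $i,c$. Apply Tucker's theorem to both candidates for $\mathcal N$. It gives:

- a conforming $Q\in\mathcal L$ with support $B$, and a conforming element of $\mathcal L'+V_E^2$ with zero set $B$;
- a conforming $Q'\in\mathcal L'$ with support $B'$, and a conforming element of $\mathcal L+V_E^2$ with zero set $B'$.

Every term of $\langle Q,Q'\rangle=0$ is nonnegative, so $B\cap B'=\emptyset$. Put

$$\mathbb I=\{i:(i,1)\in B\},\qquad\mathbb J=\{i:(i,2)\notin B\}.$$

If $[z,Tz]$ is supported on $B$, then $z$ vanishes outside $\mathbb I$ and $Tz$ vanishes on $\mathbb J$. If $[-Tz,z]$ is supported on $B'$, it vanishes on $B$. Then $z$ vanishes outside $\mathbb J$ and $Tz$ vanishes on $\mathbb I$. The two spaces of such $z$ have dimensions at most $\kappa_S(\mathbb I,\mathbb J)$ and $\kappa_S(\mathbb J,\mathbb I)$. So one of them, which we call $O$, has dimension at most $\tau(S)$.

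Let $\mathcal N$ be the corresponding candidate, and let $Z\in\mathcal N$ be its conforming element, with zero set $B_0\in\{B,B'\}$. The elements of $\mathcal N^\perp$ supported on $B_0$ are parametrized by $z\in O$. Therefore the restriction of $\mathcal N$ to $B_0$ has codimension $\dim O$ in $\mathbb R^{B_0}$. It follows that some $Z'\in\mathcal N$ equals $Y$ on at least $|B_0|-\dim O$ entries of $B_0$. For small $\epsilon>0$, the matrix $Z+\epsilon Z'$ proves part 1.

For part 2, an element of $(\mathcal N+F^2)^\perp$ supported on $B_0$ has parameter $z\in O$. Since $z$ is one of its columns, $z\in F^\perp$, so $z=0$. Thus $\mathcal N+F^2$ restricts onto all of $\mathbb R^{B_0}$. Choose $Z'$ in this space equal to $Y$ on $B_0$, and again take $Z+\epsilon Z'$. ∎

### B.4 Proof of Theorem 4.4 and Corollary 4.5

By Lemmas B.1 and B.2, both candidates for $\mathcal N$ consist of limits of one-filter predictions. So Lemma B.3(1) gives part 1.

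For Corollary 4.5, take $E=\emptyset$ and let $w,w'$ be the standard basis of $\mathbb R^2$. By Lemma B.3(1), one of the two models realizes $Y$. Both cannot, since their predictions are orthogonal.

We turn to part 2. Adding a dummy channel if necessary, assume $k=2r$ with $r\ge2$. Write $\tau=\tau(S)$. Split $X=[X',X'']$ so that $X'$ has $|E|+\tau+2$ columns and $X''$ has at least $\tau$.

For almost every $X'$, Lemma B.1 holds for $X'$ and all the sets $S\setminus H$ with $|H|\le\tau$. Fix such an $X'$, and fix $Y=[Y^1,\dots,Y^r]$, split into pairs of columns. We show that $Y$ is realized for almost every $X''$. This suffices by Fubini's theorem, since there are finitely many $Y$ and the set of $X$ realizing each is open.

*Step 1: the first pair.* Apply Lemma B.3 to $S$ and $Y^1$, with the polynomial $h$ given by Lemma B.1 for $X'$. Let $O_1$ be the resulting subspace. Choose $H\subseteq S$ with $|H|=\dim O_1\le\tau$ such that the Fourier coordinates in $H$ are injective on $O_1$. Equivalently, $V_H^\perp\cap O_1=\{0\}$.

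Put $E'=E\cup H$. Lemma B.3(2) with $F=V_H$ gives a matrix

$$Z^1=g_1(\hat L)X'W_1+C_1,\qquad C_1\in V_{E'}^2,$$

with sign $Y^1$. Adding a small constant to $g_1$ preserves the signs and makes $g_1(\hat L)$ invertible.

*Step 2: the other pairs.* For $l=2,\dots,r$, apply Lemmas B.1 and B.3 to $X'$, $S\setminus H$ and $Y^l$. This gives subspaces $O_l$ of dimension at most $\tau(S\setminus H)\le\tau$. None of the choices so far depends on $X''$.

Since $X''$ has at least $\tau$ columns, $(X'')^T$ is injective on each $g_1(\hat L)O_l$ for almost every $X''$. Let $F$ be the column space of $g_1(\hat L)X''$. As $g_1(\hat L)$ is symmetric and invertible, $F^\perp\cap O_l=\{0\}$. Lemma B.3(2) gives matrices

$$Z^l=g_l(\hat L)X'W_l+g_1(\hat L)X''W_l''+C_l$$

with sign $Y^l$, where $\tilde X'_{E'}W_l=0$ and $C_l\in V_{E'}^2$.

*Step 3: assembling the filters.* Collect the weights attached to each filter, padding with zeros. Then

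$$[Z^1,\dots,Z^r]=\sum_{l=1}^rg_l(\hat L)X\bar W_l+C,\qquad C=[C_1,\dots,C_r]\in V_{E'}^k.$$

The only nonzero block of $\bar W_2$ is $W_2$, so $\tilde X_{E'}\bar W_2=0$. The rows of $\tilde X_{E'}$ are independent. By Lemma B.2, the matrix $g_2(\hat L)X\bar W_2+C$ is a limit of one-filter predictions. So a limit of $r$-filter predictions has sign $Y$. ∎

### B.5 Proof of Theorem 4.6

**Lemma B.4.** *Any $N$ bilinear forms $f_i(\gamma,\omega)$ on $\mathbb R^a\times\mathbb R^p$ take at most*

$$2^p\binom{2a+2p}{p}\sum_{b\le a+p}\binom Nb$$

*sign patterns in $\{\pm1\}^N$.*

*Proof.* Write $x=(\gamma,\omega)$ and $m=a+p$. Fix one witness point for each pattern. Choose $c\in\mathbb R^N$ so small that $\varphi_i=f_i-c_i$ has the same sign as $f_i$ at every witness. By Sard's theorem, we may also assume that $c_B$ is a regular value of $(f_i)_{i\in B}$ for every $B\subseteq[N]$.

Let $M_B=\{x:\varphi_i(x)=0\text{ for }i\in B\}$. If $M_B$ is nonempty, then $|B|\le m$, and $M_B$ is a manifold of dimension $m-|B|$ on which the gradients $\nabla\varphi_i$, $i\in B$, are independent. Define

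$$\Phi_B:M_B\times\mathbb R^B\to\mathbb R^m,\qquad\Phi_B(x,\mu)=x-\sum_{i\in B}\mu_i\nabla\varphi_i(x).$$

Its domain has dimension $m$, so each subset $\{\mu_i=0\}$ has an image of measure zero. Choose $x_0$ outside all these images and, by Sard's theorem, a regular value of every $\Phi_B$.

Given a pattern $s$, let $x$ be a point nearest to $x_0$ in the nonempty closed set $\{s_i\varphi_i\ge0\text{ for all }i\}$. Let $B$ index the constraints that are tight at $x$. The Karush–Kuhn–Tucker conditions give $\mu$ with $\Phi_B(x,\mu)=x_0$ and $s_i\mu_i\ge0$. No $\mu_i$ is zero. Hence $(B,x,\mu)$ determines $s$, through $s_i=\operatorname{sign}\mu_i$ on $B$ and $s_i=\operatorname{sign}\varphi_i(x)$ off $B$.

Fix $B$ with $|B|=b$. The pair $(x,\mu)$ solves the square polynomial system

$$\varphi_i(x)=0\quad(i\in B),\qquad x-\sum_{i\in B}\mu_i\nabla\varphi_i(x)=x_0.$$

A null vector of its Jacobian would be tangent to $M_B\times\mathbb R^B$ and annihilated by $d\Phi_B$. Since $x_0$ is a regular value, the Jacobian is nonsingular. So the solution is isolated over $\mathbb C$.

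Group the variables as $(\gamma,\mu)$ and $\omega$. The $b$ constraints and the $a$ equations for $\gamma$ have bidegree at most $(1,1)$. The $p$ equations for $\omega$ have bidegree at most $(2,1)$. The number of isolated solutions is thus at most the coefficient of $\xi^{a+b}\eta^p$ in $(\xi+\eta)^{a+b}(2\xi+\eta)^p$. This coefficient is at most

$$2^p\binom{a+b+p}{p}\le2^p\binom{2a+2p}{p}.$$

Summing over $B$ proves the lemma. ∎

The entries of $Z$ are $N=nk$ bilinear forms in $a=r(K+1)$ filter coefficients and $p=rdk$ weights. Put $\delta=p/N$ and $\ell=\ln(1/\varepsilon)\ge\ln2$. By hypothesis,

$$\delta\le\delta_0:=\frac{\varepsilon^2}{50\ell}\le\frac\varepsilon2.$$

So $a+p\le(1-\varepsilon)N/2$, and Hoeffding's inequality gives

$$\sum_{b\le a+p}\binom Nb\le2^Ne^{-\varepsilon^2N/2}.$$

Since $2a+2p\le N$, the remaining factor in Lemma B.4 is at most $(2e/\delta)^{\delta N}$. The function $\delta\ln(2e/\delta)$ increases on $(0,2)$, and

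$$\ln(2e/\delta_0)=\ln(100e)+2\ell+\ln\ell\le12\ell.$$

Hence that factor is at most $e^{\varepsilon^2N/4}$. Multiplying the two bounds proves the theorem. ∎

### B.6 Proof of Theorem 4.1

The upper bounds follow from Propositions 4.2 and 4.3 and Theorem 4.4. Each task needs at least one filter. The hypothesis implies $k(k-1)d<n$, which gives the lower bound for regression.

For multi-label classification, apply Theorem 4.6 with $r=\lceil k/2\rceil-1$, $K=n-1$ and $\varepsilon=1/(2k)$. Its conditions hold because $r\le(k-1)/2$ and $rd\le n/(200k^2\ln(2k))$. ∎

### B.7 Proof of Proposition 5.1 and Corollary 5.2

Let $L_{\mathrm{rw}}=I-D^{-1}A=D^{-1/2}\hat LD^{1/2}$. This diagonal change of basis preserves supports of vectors and ranks of submatrices.

**Part 1.** Let $q$ be the minimal polynomial of the given eigenvalue. The matrix $L_{\mathrm{rw}}$ is rational, and $q$ divides its characteristic polynomial exactly once. So all $m$ roots of $q$ are simple eigenvalues.

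The space $V=\ker q(L_{\mathrm{rw}})\subseteq\mathbb Q^n$ has dimension $m$ and real span $D^{-1/2}V_S$. It is one-dimensional over the field $\mathbb Q[x]/(q)$. Therefore any nonzero vector of $V$ can be sent to any vector of $V$ by a rational polynomial in $L_{\mathrm{rw}}$.

Let $V(\mathbb I)$ consist of the vectors in $V$ that vanish outside $\mathbb I$, and let $m(\mathbb I)$ be its dimension. Choose a rational $h$ that maximizes the rank of the map

$$\phi_h:V(\mathbb I)\to V/V(\mathbb J^c)$$

induced by $h(L_{\mathrm{rw}})$. A standard perturbation shows that $\phi_h$ is injective or surjective. Otherwise, pick $z\ne0$ in its kernel and $h'$ with $\phi_{h'}(z)\notin\operatorname{im}\phi_h$. Let $\phi_h(z_1),\dots,\phi_h(z_\rho)$ be a basis of the image. For small rational $\epsilon\ne0$, the vectors $\phi_{h+\epsilon h'}(z_i)$ and $\epsilon^{-1}\phi_{h+\epsilon h'}(z)=\phi_{h'}(z)$ are independent. This contradicts maximality. Hence

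$$\kappa_S(\mathbb I,\mathbb J)\le\max\{0,\ m(\mathbb I)+m(\mathbb J^c)-m\}.$$

We have $m(\mathbb I)+m(\mathbb I^c)\le m$, and likewise for $\mathbb J$. So $\kappa_S(\mathbb I,\mathbb J)$ and $\kappa_S(\mathbb J,\mathbb I)$ cannot both be positive.

**Part 2.** Number the nodes and frequencies of the path from $0$ to $n-1$, and put $\theta_i=\pi i/(n-1)$. The eigenvalues $1-\cos\theta_j$ are distinct, and $U_{ij}$ equals $\sqrt{D_{ii}}\cos(j\theta_i)$ up to a nonzero factor depending on $j$.

Now $\cos(j\theta)$ is a polynomial of degree $j$ in $\cos\theta$. So any $m$ rows of the first $m$ columns of $U$ form an invertible matrix. Consequently, all $m\times m$ minors of the projection onto the lowest $m$ frequencies are nonzero. Each minor of $h(\hat L)$ is therefore a nonzero polynomial in the values $h(\lambda_j)$, and some $h$ makes all minors nonzero at once. Apply (1).

For a graph containing this path as a spanning subgraph, keep the same $h$. The minors of $h(L_{\mathrm{rw}})$ and the discriminant of the characteristic polynomial of $L_{\mathrm{rw}}$ are rational functions of the edge weights. They are nonzero when the weights are $1$ on the path and $0$ elsewhere. So they are nonzero almost everywhere.

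**Part 3.** By (1) with $h(x)=1-x$, it suffices to bound the nullities of square submatrices of $A$. Reduction modulo $2$ cannot decrease nullity, so we work over $\mathbb F_2$. There a uniformly random graph is a uniformly random alternating form. In any basis, its entries above the diagonal are independent uniform bits.

Fix $\mathbb I,\mathbb J$ of size $m$, and independent vectors $x_1,\dots,x_s$ supported on $\mathbb I$. Given $Ax_1,\dots,Ax_{i-1}$, the vector $Ax_i$ is uniform on an affine subspace of codimension $i$. It therefore vanishes on $\mathbb J$ with probability at most $2^{i-m}$.

The space $\mathbb F_2^m$ has at most $4\cdot2^{s(m-s)}$ subspaces of dimension $s$. So $A_{\mathbb J\mathbb I}$ has nullity at least $s$ with probability at most

$$4\cdot2^{s(m-s)}\cdot2^{s(s+1)/2-sm}=4\cdot2^{-s(s-1)/2}.$$

Take $s=\lceil3\sqrt n\rceil$ and sum over at most $4^n$ pairs $(\mathbb I,\mathbb J)$. The total is at most $2^{2-2.5n+1.5\sqrt n}$, which is at most $2^{-n}$ for $n\ge4$.

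**Corollary 5.2.** The proofs in B.1–B.6 use only that $\hat L$ is symmetric and has a positive eigenvector. Both hold for the adjacency matrix of a connected graph. With probability $1-o(1)$, a uniformly random graph is connected and its adjacency eigenvalues are distinct (Tao and Vu, 2017). The nullity bound just proved then gives $d_0\le6\sqrt n+2$ for $A$. ∎

### B.8 Proof of Proposition 5.3

**The eigenvalues are distinct.** The nodes $a_i,a_i'$ have degree $\delta_i=2m-2+i$, and $b_j$ has degree $2(m-j+1)$. Let $v_i$ be the vector equal to $1$ at $a_i$, to $-1$ at $a_i'$, and to $0$ elsewhere. It is an eigenvector of $\hat L$, and an eigenvector of $D^{-1}A$ with eigenvalue $-1/\delta_i$. These $m$ eigenvalues are distinct.

A complementary invariant space consists of the vectors with a common value $x_i$ at $a_i,a_i'$ and a value $y_j$ at $b_j$. Put $\sigma_j=\sum_{i\ge j}x_i$ and $c_i=1+\mu\delta_i$. On this space, the equations for an eigenvalue $\mu$ of $D^{-1}A$ are

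$$c_ix_i=2\sigma_1+\sum_{2\le j\le i}y_j\quad(1\le i\le m),\qquad\mu(m-j+1)y_j=\sigma_j\quad(2\le j\le m).\tag{3}$$

There are three cases.

- *$\mu\ne0$ and all $c_i\ne0$.* Subtracting consecutive equations gives $c_{i-1}x_{i-1}=c_ix_i-y_i$. Together with the formula for $y_i$, this shows that $x_m$ determines the solution. So $\mu$ has multiplicity at most one.

- *$\mu=0$.* Then $\sigma_j=0$ for $j\ge2$, so $x_2=\dots=x_m=0$. The first equation reads $x_1=2x_1$. Hence $x=0$ and $y=0$.

- *$\mu=-1/\delta$ with $\delta\in\{\delta_1,\dots,\delta_m\}$.* Then $0\le c_1<1$ and all $c_i>-1/2$. Since $c_1x_1=2\sigma_1$, we have $2\sigma_1^2\le c_1x_1^2$. Multiply the equation for $x_i$ in (3) by $x_i$ and sum over $i$. This gives

  $$\sum_{j\ge2}\frac{\delta}{m-j+1}\sigma_j^2=2\sigma_1^2-\sum_ic_ix_i^2\le\frac12\sum_{i\ge2}x_i^2\le2\sum_{j\ge2}\sigma_j^2.$$

  The last step uses $x_i=\sigma_i-\sigma_{i+1}$, with $\sigma_{m+1}=0$. Every coefficient on the left is at least $(2m-1)/(m-1)>2$. So $\sigma_j=0$ for $j\ge2$. Then $y=0$, $x_2=\dots=x_m=0$, and $c_1x_1=2x_1$ forces $x_1=0$.

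Thus no eigenvalue is multiple.

**Fewer than $k$ filters fail.** Give $a_i$ a label vector $s_i\in\{\pm1\}^k$ and give $a_i'$ the vector $-s_i$. Any realizing prediction has $\operatorname{sign}(v_i^TZ)=s_i$. With $k-1$ filters, $v_i^TZ$ lies in the row space of the $(k-1)\times k$ matrix with rows $v_i^TXW_l$. If some $v_i^TX=0$, no such labeling is realized, so assume otherwise.

A small perturbation of the weights preserves the signs of $Z$ and makes all maximal minors of these $m$ matrices nonzero. The signed minors of matrix $i$ form a vector $\nu_i$ orthogonal to its rows. Hence $s_i\ne\pm\operatorname{sign}\nu_i$.

The $km$ entries of the $\nu_i$ are polynomials of degree $k-1$ in $p=(k-1)dk$ weights. For $kd\le m$, Warren's theorem bounds their sign patterns by $(4em/d)^p$. So at most

$$(4em/d)^{k^2d}\,(2^k-2)^m$$

choices of $(s_1,\dots,s_m)$ are realized. This is less than $2^{km}$ whenever $k^2(d/m)\ln(4em/d)<2^{1-k}$, which holds once $d/m$ is at most a small constant $c_k$. ∎
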